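# How many independent classifiers are needed to reproduce the decision of an ensemble: the exact worst case for two classes and the exponent for r classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n\ge2$ classifiers whose outputs are independent and have known distributions. They are combined by the maximum, the sum, the product, or any other rule that adds scores or is a limit of such rules. We evaluate them one at a time, $kn$ of them on average, and try to give the decision of the whole ensemble.

For two classes we find the exact worst-case probability of a different decision, for every $n$ and $k$. For $k\ge1/2$ it tends to $1-k+k\log k$ as $n\to\infty$. The maximum rule attains this worst case. The result follows from a sharp inequality: if classifier $i$ costs $\lambda_i\in[0,1]$, then the least possible value of the probability of a different decision plus the expected cost is at most $1-\prod_i(1-\lambda_i)$.

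For a fixed number $r$ of classes and $n\ge r$, the worst case is of order $(1-k)^{r/(r-1)}$, and the sum rule attains this order.

**Keywords:** combining classifiers, ensembles, maximum combining rule, sum rule, optimal stopping, threshold functions

## 1 Introduction

The outputs of an ensemble can be combined by the maximum, the sum, the product or a vote [10]. When the ensemble is large, one would like to reach its decision without evaluating all its members.

Ferreira and Alexandre [7] studied this problem for the maximum rule and independent, identical classifiers. They stop at the first classifier whose confidence exceeds a high quantile, and they bound asymptotically the probability that this changes the decision. They close by announcing an extension to the average. Their analysis does not say how well the best stopping criterion can do.

Other work constructs good criteria for a given ensemble. For majority votes there are the Bayesian criterion of [8] and the linear programs of [9], which do not need independence. For sums of real scores, [12] optimizes an order and two thresholds per step. Approximation algorithms for the cost of evaluating a threshold function of independent bits are given in [5] without error and in [3] with error. These works compute a good procedure or compare one with the optimum. To our knowledge, how large the optimum itself can be, over all additive rules and all independent outputs, had not been determined.

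We determine it for two classes, assuming only that the outputs are independent with known distributions. No moment, margin or symmetry condition is needed, and the classifiers may differ from one another. For a large ensemble and a small tolerated probability $\delta$ of a different decision, a fraction of about $\sqrt{2\delta}$ of the evaluations can always be saved. For some ensembles, combined by the maximum, no more can be saved. With $r$ classes the guaranteed fraction drops to order $\delta^{1-1/r}$.

Sections 2 and 3 give the notation and the model. Section 4 contains the results and their proofs, Section 5 gives numerical values, and Section 6 concludes.

## 2 Notation

There are $r\ge2$ classes $\omega_1,\dots,\omega_r$ and $n\ge2$ classifiers. On the pattern $X$, classifier $i$ outputs approximations $P_i(\omega_j|X)$ to the *a posteriori* probabilities. As in [7], the $n$ output vectors are independent. We assume that their distributions are known, but not that they are equal.

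A combining rule is *additive* if the output of classifier $i$ determines a score vector $s_i\in\mathbb R^r$, and the decision $D$ is the class $\omega_j$ that maximizes $\sum_i s_i(j)$. Ties go to the smallest $j$. Weighted sums, weighted votes and the product of positive outputs are additive.

A rule $D$ is *admissible* if for each $\eta>0$ there is an additive rule $D'$ with $P(D\ne D')<\eta$. The maximum rule is admissible, since it is the pointwise limit as $a\to\infty$ of the additive rules with scores $(n+1)^{-j}P_i(\omega_j|X)^a$. So is the minimum rule, with scores $-(n+1)^j(1+P_i(\omega_j|X))^{-a}$.

For a finite measure $\nu$ and a bounded Borel function $\varphi$ on $\mathbb R$ we write
$$\nu(\varphi)=\int\varphi\,d\nu,\qquad (\nu*\varphi)(z)=\int\varphi(z-y)\,\nu(dy).$$
The largest measure below both $\nu$ and $\nu'$ is $\nu\wedge\nu'$.

We address three questions:

- How many classifiers can always be spared, for a given probability of a different decision?
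- Which stopping criterion achieves this?
- Does the answer change when the maximum is replaced by the average?

## 3 The model

A *procedure* evaluates classifiers one at a time and at some point announces a class $\hat D$. Its choices may depend on the outputs already seen and on auxiliary random numbers. The class announced need not be the decision of the partial ensemble. If $L$ is the number of classifiers evaluated, put
$$\Delta(k)=\inf\{P(\hat D\ne D):\ EL\le kn\}.$$
Given costs $\lambda_1,\dots,\lambda_n\in[0,1]$, the *risk* of a procedure is
$$P(\hat D\ne D)+E\sum_{i\text{ evaluated}}\lambda_i,$$
and $R^*$ is the infimum of the risk over all procedures.

Replacing $D$ by $D'$ changes $\Delta(k)$ and $R^*$ by at most $P(D\neq D')$. Upper bounds on these quantities therefore pass from additive rules to admissible rules.

Take $r=2$ and an additive rule, and let $Z_i=s_i(2)-s_i(1)$. Then $D=\omega_2$ exactly when $\sum_iZ_i>0$.

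A *word* is a list of distinct indices, and juxtaposition denotes concatenation. For a word $u$, let $Z_u=\sum_{i\in u}Z_i$ have law $\mu_u$ and distribution function $F_u$, and let $\Lambda_u=\sum_{i\in u}\lambda_i$.

**The classifiers of a word are evaluated from right to left.** Let $h_u(z)$ be the smallest risk with which one can decide, using this order, whether $Z_u>z$. Backward induction gives $h_\emptyset=0$ and
$$h_{vi}=\min\{F_{vi},\ 1-F_{vi},\ \lambda_i+\mu_i*h_v\}.\tag{1}$$
The three terms correspond to answering yes, answering no, and evaluating classifier $i$. We also use the saving $g_u$ and the advantage $\kappa_u$ of stopping at once:
$$g_u=\Lambda_u-h_u,\qquad \kappa_{vi}=g_{vi}-\mu_i*g_v=\lambda_i+\mu_i*h_v-h_{vi}\ge0.\tag{2}$$
It is optimal to stop as soon as $\kappa_v(-y)>0$, where $y$ is the sum observed so far and $v$ is the word that remains.

The worst case will be the following two-class ensemble $\mathcal E(p_1,\dots,p_n)$. Classifier $i$ gives $\omega_2$ the probability $3/4$ with probability $p_i$, in which case we call it *confident*. Otherwise it gives $\omega_2$ the probability $\frac12-\frac1{8n}$. The maximum, sum and product rules all choose $\omega_2$ exactly when some classifier is confident.

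## 4 Theoretical results

**Theorem 4.1** *Let $r=2$, let the outputs be independent and let the rule be admissible. For all costs $\lambda_1,\dots,\lambda_n\in[0,1]$,*
$$R^*\le\min\Big\{\frac12,\ 1-\prod_{i=1}^n(1-\lambda_i)\Big\}.\tag{3}$$
*For an additive rule, this bound is met by evaluating the classifiers in a uniformly random order and stopping as prescribed by (1). For every choice of the costs, equality holds in (3) for some ensemble $\mathcal E(p_1,\dots,p_n)$.*

The proof uses two lemmas. The first describes the stopping problem through a process that runs in the opposite order, and gains equal masses in its two tails at each step.

A similar time reversal links optimal stopping to the inverse first-passage problem [6], and a related two-species system is studied in [4]. We use no result from these papers.

**Lemma 4.2** *There are finite measures on $\mathbb R$ with $A_\emptyset=B_\emptyset=0$ and, for each nonempty word $u=vi$,*
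$$A_u=A_v*\mu_i+a_u,\qquad B_u=B_v*\mu_i+b_u,$$
*that have the following properties.*

*(i) The measures $a_u$ and $b_u$ have mass $\lambda_i$. Moreover $0\le\kappa_u\le\lambda_i$, and*
$$g_u(z)=A_u(-\infty,z]+B_u(z,\infty).$$

*(ii) The set $\{\kappa_u>0\}$ is the disjoint union of a lower half-line $I_u$ and an upper half-line $J_u$, possibly empty. We have $h_u=F_u$ on $I_u$ and $h_u=1-F_u$ on $J_u$.*

*(iii) If $U$ is an upper half-line with $b_u(U)>0$, then $(B_u-A_u)(U^c)=\mu_u(U^c)$. If $U$ is a lower half-line with $a_u(U)>0$, then $(A_u-B_u)(U^c)=\mu_u(U^c)$.*

*(iv) The measures $M_u=A_u\wedge B_u$ satisfy $A_u+B_u-2M_u\le\mu_u$ and $M_u\ge M_v*\mu_i$.*

**Proof:** By (1),
$$F_u-h_u=\max\{0,\ 2F_u-1,\ \mu_i*(F_v-h_v)-\lambda_i\},$$
$$F_u+h_u=\min\{2F_u,\ 1,\ \mu_i*(F_v+h_v)+\lambda_i\}.$$
By induction, $F_u-h_u$ and $F_u+h_u$ are distribution functions.

(i) We have $\kappa_u=\max\{0,\beta,\alpha\}$, where
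$$\beta=\lambda_i-\mu_i*(F_v-h_v),\qquad\alpha=\lambda_i-1+\mu_i*(F_v+h_v).$$
Here $\beta-\alpha=1-2F_u$. Let $z_u=\min\{z:F_u(z)\ge1/2\}$. Then $\kappa_u=\beta^+$ on $(-\infty,z_u)$ and $\kappa_u=\alpha^+$ on $[z_u,\infty)$. Define
$$b_u(z,\infty)=\beta^+(z)\,\mathbb I_{\{z<z_u\}},\qquad a_u(-\infty,z]=\alpha^+(z)\,\mathbb I_{\{z\ge z_u\}}.$$
Both functions are right-continuous. The first decreases from $\lambda_i$ to $0$ and the second increases from $0$ to $\lambda_i$. So they define measures of mass $\lambda_i$, and
$$\kappa_u(z)=a_u(-\infty,z]+b_u(z,\infty)\le\lambda_i.$$
The formula for $g_u$ follows from (2) by induction.

(ii) Put $I_u=\{z:b_u(z,\infty)>0\}$ and $J_u=\{z:a_u(-\infty,z]>0\}$. Where $\kappa_u>0$ we have $h_u=\min\{F_u,1-F_u\}$. This equals $F_u$ below $z_u$ and $1-F_u$ from $z_u$ on.

(iii) Since $A_u$ and $B_u$ have mass $\Lambda_u$, part (i) gives
$$h_u(z)=(B_u-A_u)(-\infty,z]=(A_u-B_u)(z,\infty).\tag{4}$$
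In the first case, $U^c$ is a monotone limit of sets $(-\infty,z]$ with $z\in I_u$. In the second case it is a monotone limit of sets $(z,\infty)$ with $z\in J_u$. Now apply (ii) and (4).

(iv) By (4), the measures $\mu_u\pm(B_u-A_u)$ have distribution functions $F_u\pm h_u$, so they are nonnegative. Hence $A_u+B_u-2M_u=|A_u-B_u|\le\mu_u$. Finally, $M_v*\mu_i$ lies below both $A_u$ and $B_u$. △

By (ii), the optimal criterion compares the running sum with two thresholds at each step. When only classifier $i$ remains and $\lambda_i<1/2$, the thresholds are given by the quantiles of $Z_i$ of orders $\lambda_i$ and $1-\lambda_i$. With $\lambda_i=\tau/n$ they play the part of the level $F^{-1}(1-\tau/n)$ of [7].

The second lemma shows that the overlap $M_u$ can be turned into an additional saving.

**Lemma 4.3** *If $u$ and $v$ are words with no common index and $v$ is nonempty, then*
$$g_{vu}\ge\mu_u*g_v+M_u*\mathbb I_{\{\kappa_v>0\}}.$$

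**Proof:** Fix $v$ and put
$$\Theta_u=\mu_u*g_v+B_u*\mathbb I_{I_v}+A_u*\mathbb I_{J_v}.$$
It suffices to prove $\Theta_u\le g_{vu}$, which we do by induction on the length of $u$. Equality holds for $u=\emptyset$. For $u=wi$,
$$\Theta_u(z)=(\mu_i*\Theta_w)(z)+b_u(z-I_v)+a_u(z-J_v).$$
If the last two terms vanish, then $\Theta_u(z)\le(\mu_i*g_{vw})(z)\le g_{vu}(z)$.

Suppose that $b_u(z-I_v)>0$, and let $N$ be the complement of the upper half-line $z-I_v$. Since $z-J_v\subset N$, Lemma 4.2(iii) gives
$$B_u(z-I_v)+A_u(z-J_v)\le\Lambda_u-B_u(N)+A_u(N)=\Lambda_u-\mu_u(N).$$
Also,
$$g_v(z-y)\le\Lambda_v-F_v(z-y)+\mathbb I_N(y).$$
Off $N$ this is an equality, by Lemma 4.2(ii), and on $N$ it follows from $g_v\le\Lambda_v$. Integrating against $\mu_u$ and adding the two bounds, we obtain
$$\Theta_u(z)\le\Lambda_{vu}-F_{vu}(z)\le g_{vu}(z).$$

Suppose instead that $a_u(z-J_v)>0$, and let $N$ be the complement of $z-J_v$. In the same way,
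$$B_u(z-I_v)+A_u(z-J_v)\le\Lambda_u-\mu_u(N),\qquad g_v(z-y)\le\Lambda_v-(1-F_v(z-y))+\mathbb I_N(y).$$
Hence $\Theta_u(z)\le\Lambda_{vu}-(1-F_{vu}(z))\le g_{vu}(z)$. △

**Proof of Theorem 4.1:** We may assume that the rule is additive. Put $\Lambda=\sum_i\lambda_i$ and $q=\prod_i(1-\lambda_i)$. Since $h_u\le1/2$, the upper bound needs proof only when $q\ge1/2$.

For a word $\rho$ containing all $n$ indices, write $G(\rho)=g_\rho(0)$. We must show that the average of $G$ over all such words is at least $\Lambda-1+q$.

*Step 1: notation for one order.* Fix $\rho=(\rho_1,\dots,\rho_n)$ and put $c_t=\lambda_{\rho_t}$. For $0\le t\le n$ let
$$u_t=(\rho_1,\dots,\rho_t),\qquad v_t=(\rho_n,\dots,\rho_{t+1}),\qquad C_t=\sum_{j\le t}c_j,\qquad T_t=\sum_{j>t}c_j.$$
We abbreviate $A_{u_t},B_{u_t},M_{u_t},a_{u_t},b_{u_t}$ to $A_t,B_t,M_t,a_t,b_t$. Define
$$H_t(y)=h_{v_t}(-y),\qquad W_t=T_t-H_t,\qquad e_t(y)=F_{v_t}(-y).$$
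For $t<n$, also define
$$w_t(y)=\kappa_{v_t}(-y),\qquad d_t=c_{t+1}-w_t\ge0,\qquad K_t\varphi(y)=E\varphi(y+Z_{\rho_{t+1}}).$$
Then $W_n=H_n=0$, $\ 0\le H_t\le\min\{e_t,1-e_t\}$, and
$$W_t=w_t+K_tW_{t+1},\qquad H_t=d_t+K_tH_{t+1},\qquad e_t=K_te_{t+1}.\tag{5}$$
We repeatedly use the identity $\nu(K_t\varphi)=(\nu*\mu_{\rho_{t+1}})(\varphi)$.

*Step 2: an inequality for each cut.* Fix $m$ with $0\le m\le n-1$. By Lemma 4.2(i) and (5),
$$G(\rho)=A_n(e_n)+B_n(1-e_n)=A_m(e_m)+B_m(1-e_m)+\sum_{t>m}\big[a_t(e_t)+b_t(1-e_t)\big].\tag{6}$$
By (5), Lemma 4.2(iv) and telescoping,
$$\begin{aligned}
\mu_{u_m}(W_m)&=\sum_{t=m}^{n-1}\mu_{u_t}(w_t)\ \ge\ \sum_{t=m}^{n-1}(A_t+B_t-2M_t)(w_t)\\
&=(A_m+B_m)(W_m)+\sum_{t>m}(a_t+b_t)(W_t)-2\sum_{t=m}^{n-1}M_t(w_t).
\end{aligned}\tag{7}$$

We now add (6) and (7). We have
$$W_t+e_t=T_t+(e_t-H_t),\qquad W_t+1-e_t=T_t+(1-e_t-H_t),$$
and both brackets are nonnegative. Since $A_m\ge M_m$ and $B_m\ge M_m$, the terms of index $m$ contribute at least $2C_mT_m+M_m(1-2H_m)$. Each $t>m$ contributes at least $2c_tT_t$. Moreover,
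$$C_mT_m+\sum_{t>m}c_tT_t=\sum_{t=m}^{n-1}c_{t+1}C_t.$$
Lemma 4.3 gives $G(v_mu_m)\ge\mu_{u_m}(W_m)+M_m(\mathbb I_{\{w_m>0\}})$. Altogether,
$$G(\rho)+G(v_mu_m)\ge2\sum_{t=m}^{n-1}c_{t+1}C_t+M_m\big(1+\mathbb I_{\{w_m>0\}}-2H_m\big)-2\sum_{t=m}^{n-1}M_t(w_t).\tag{8}$$

*Step 3: averaging over the cut.* For $0\le t\le n-1$ put $Q_t=\prod_{j=t+2}^n(1-c_j)$. Define weights
$$\theta_0=Q_0,\qquad\theta_m=Q_m-Q_{m-1}=c_{m+1}Q_m\quad(1\le m\le n-1).$$
They are nonnegative, $\sum_{m\le t}\theta_m=Q_t$, and $Q_{n-1}=1$.

Multiply (8) by $\theta_m$ and sum over $m$. The first term on the right becomes twice
$$\sum_{t=1}^{n-1}\theta_tC_t=\sum_{i=1}^nc_i(1-Q_{i-1})=\Lambda-1+q.$$
Since $M_0=0$, the other terms add up to
$$\Gamma=\sum_{t=1}^{n-1}Q_tM_t\big(c_{t+1}(1+\mathbb I_{\{w_t>0\}})-2w_t\big)-2\sum_{t=1}^{n-1}\theta_tM_t(H_t).$$

We claim that $\Gamma\ge0$. Because $w_t\le c_{t+1}\mathbb I_{\{w_t>0\}}$, the integrand in the first sum is at least $d_t$. By (5) and Lemma 4.2(iv),
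$$M_t(H_t)\le M_t(d_t)+M_{t+1}(H_{t+1}),$$
so $M_t(H_t)\le\sum_{j=t}^{n-1}M_j(d_j)$. Therefore
$$\Gamma\ge\sum_{j=1}^{n-1}M_j(d_j)\big[Q_j-2(Q_j-Q_0)\big]=\sum_{j=1}^{n-1}M_j(d_j)\,(2Q_0-Q_j)\ge0,$$
since $Q_0\ge q\ge1/2$ and $Q_j\le1$. We have shown that
$$G(\rho)+\sum_{m=0}^{n-1}\theta_m(\rho)\,G(v_mu_m)\ge2(\Lambda-1+q).\tag{9}$$

*Step 4: averaging over the order.* For each $m$, the map $\rho\mapsto\pi=v_mu_m$ is a bijection of the set of orders. The weight $\theta_m(\rho)$ depends only on $(\rho_{m+1},\dots,\rho_n)$, and these are also the last $n-m$ letters of the reversal $\bar\pi$ of $\pi$. Hence
$$\sum_\rho\sum_m\theta_m(\rho)\,G(v_mu_m)=\sum_\pi G(\pi)\sum_m\theta_m(\bar\pi)=\sum_\pi G(\pi).$$
Averaging (9) over $\rho$ proves (3) for the uniformly random order.

*Step 5: equality.* Choose $p_i\le\lambda_i$ with $\prod_i(1-p_i)=\max\{q,1/2\}$, and take any procedure for $\mathcal E(p_1,\dots,p_n)$. Let $\mathcal F$ be the event that it evaluates a confident classifier.

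Whether classifier $i$ is evaluated is independent of its own output. The expected cost is thus at least the expected number of confident classifiers evaluated, which is at least $P(\mathcal F)$.

Off $\mathcal F$, the probability of $D=\omega_2$ given what has been observed is at most $1/2$. Either announcement therefore errs with at least that probability, and $P(\hat D\ne D)\ge P(D=\omega_2,\ \mathcal F^c)$. So the risk is at least $P(D=\omega_2)=1-\max\{q,1/2\}$. △

Equal costs give the trade-off between the number of classifiers and the probability of a different decision.

**Corollary 4.4** *Let $r=2$ and $0<k\le1$. The largest value of $\Delta(k)$, over all admissible rules and all independent outputs, is*
$$\delta_n(k)=\begin{cases}1-nk+(n-1)\,k^{n/(n-1)}&\text{if }k\ge2^{-(n-1)/n},\\[2pt]\frac12-nk\,(1-2^{-1/n})&\text{otherwise.}\end{cases}$$
*It is attained by identically distributed classifiers under each of the maximum, sum and product rules. Moreover,*
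$$\lim_{n\to\infty}\delta_n(k)=\begin{cases}1-k+k\log k&\text{if }k\ge1/2,\\[2pt]\frac12-k\log2&\text{otherwise.}\end{cases}\tag{10}$$

**Proof:** Put $\bar\lambda=1-2^{-1/n}$. Differentiation shows that
$$\delta_n(k)=\max_{0\le\lambda\le\bar\lambda}\big[1-(1-\lambda)^n-nk\lambda\big].\tag{11}$$
Procedures can be mixed, so $\Delta$ is convex and nonincreasing on $[0,\infty)$. Let $-n\lambda\le0$ be the slope of a supporting line at $k$. Every procedure then satisfies
$$P(\hat D\ne D)+\lambda EL\ge\Delta(k)+nk\lambda.$$
If $\lambda\le\bar\lambda$, Theorem 4.1 gives $\Delta(k)\le1-(1-\lambda)^n-nk\lambda\le\delta_n(k)$. If $\lambda>\bar\lambda$, guessing without any evaluation gives $\Delta(k)\le\frac12-nk\bar\lambda\le\delta_n(k)$.

Conversely, let $\lambda$ attain the maximum in (11). By Step 5 above, $\mathcal E(\lambda,\dots,\lambda)$ has $\Delta(k)\ge1-(1-\lambda)^n-nk\lambda$. The limit (10) follows from the explicit formula. △

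Neither independence nor additivity can simply be dropped. Without them, nothing need improve on the value $(1-k)/2$ obtained by guessing with probability $1-k$ and evaluating everything otherwise.

- For the parity of independent fair bits, any $n-1$ bits are independent of the decision.
- For a dependent sum, take $Z_i=a(N_i-\bar N)+\xi/n$, where the $N_i$ are independent standard normal, $\bar N$ is their mean and $\xi$ is an independent random sign. Then $\sum_iZ_i=\xi$, while any $n-1$ scores become independent of $\xi$ in total variation as $a\to\infty$.

The distributions, on the other hand, need only be known approximately.

**Proposition 4.5** *Let $r=2$, let the outputs be independent and let the rule be additive. Suppose that the thresholds in Theorem 4.1 are computed from distribution functions $\hat F_i$ with $\sup_z|\hat F_i(z)-F_i(z)|\le\eta$ for all $i$. Then the risk exceeds the right side of (3) by at most $2n\eta\,(2+\sum_i\lambda_i)$.*

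**Proof:** Fix the order. With two thresholds per step, the announcement is monotone in each $Z_i$. So is $D$. Consider the two events of a different decision and the events $\{L>m\}$. When all scores but one are fixed, each of them restricts the remaining score to an interval. Replacing $\hat F_i$ by $F_i$, one index at a time, therefore changes each of their probabilities by at most $2n\eta$ in total. Now apply Theorem 4.1 to the $\hat F_i$. △

By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [11], the empirical distribution functions of $N$ independent draws of each score qualify with probability at least $1-\gamma$, for $\eta=\sqrt{\log(2n/\gamma)/(2N)}$.

We turn to more than two classes.

**Theorem 4.6** *Let $n\ge r\ge2$ and $0<\sigma<1$.*

*(i) For independent outputs and any admissible rule,*
$$\Delta(1-\sigma)\le(r-1)\,(2r\sigma)^{r/(r-1)}.$$

*(ii) For each of the sum and product rules, there are independent, identically distributed classifiers with*
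$$\Delta(1-\sigma)\ge\tfrac14\,\sigma^{r/(r-1)}.$$

Part (i) is in the spirit of the Kadets-type theorems for partitions of a convex body [1]. It uses the weights of prescribed-mass power diagrams [2], whose existence we prove in the form needed.

**Proof:** (i) We may assume that the rule is additive. Put $\varepsilon=(2r\sigma)^{1/(r-1)}$, so that the claimed bound is $(r-1)\varepsilon^r$. If $(r-1)\varepsilon\ge1$, guessing with probability $\sigma$ errs with probability at most $\sigma\le\varepsilon^{r-1}\le(r-1)\varepsilon^r$. So assume $(r-1)\varepsilon<1$.

Split the ensemble into $r$ blocks of at least $\lfloor n/r\rfloor\ge n/(2r)$ classifiers each. Let $U_l\in\mathbb R^r$ be the total score of block $l$.

We may assume that each $U_l$ has a density. Indeed, the procedure can add $\eta\,(r,r-1,\dots,1)+\eta^2N_l$ to $U_l$, with independent standard normal vectors $N_l$. The perturbed decision converges almost surely to $D$ as $\eta\downarrow0$.

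For each $l$ there is a vector $t_l\in\mathbb R^r$ such that the *vote* $V_l=\arg\max_j\,[U_l(j)-t_l(j)]$ satisfies
$$P(V_l=j)=\varepsilon\quad(j\ne l),\qquad P(V_l=l)=1-(r-1)\varepsilon.$$
To see this, call the prescribed probabilities $\pi_j$; all of them are positive. Consider
$$\psi(t)=E\Big[\max_j\big(U_l(j)-t(j)\big)-\max_jU_l(j)\Big]+\sum_j\pi_jt(j).$$
This function is finite, convex, and unchanged by adding a constant to all coordinates. For nonconstant $t$,
$$\lim_{a\to\infty}\psi(at)/a=\sum_j\pi_jt(j)-\min_jt(j)>0.$$
Hence $\psi$ attains its minimum. Ties have probability zero, so $\psi$ is differentiable, with partial derivatives $\pi_j-P(V_l=j)$. These vanish at the minimum.

Choose $i$ to maximize $\sum_lt_l(i)$. If all blocks vote for $i$, then almost surely, for every $j\ne i$,
$$\sum_l\big[U_l(i)-U_l(j)\big]>\sum_l\big[t_l(i)-t_l(j)\big]\ge0,$$
and so $D=\omega_i$.

The procedure evaluates every block except block $i$. If they all vote for $i$, it announces $\omega_i$. Otherwise it evaluates block $i$ and announces $D$.

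It stops early with probability $\varepsilon^{r-1}$, so it spares at least $n\varepsilon^{r-1}/(2r)=n\sigma$ classifiers on average. It can err only if it stops early and $V_i\ne i$. This has probability $(r-1)\varepsilon^r$.

(ii) Put $\tau=\frac12\sigma^{1/(r-1)}$ and $p=\tau/n$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with parameter $p$, and set
$$s_i(j+1)=j\xi_i-\frac{j^2}{2n},\qquad0\le j\le r-1.$$
For the sum rule, turn these scores into probabilities by centering them, scaling them down and adding $1/r$. For the product rule, exponentiate and normalize them. In both cases $D=\omega_{j+1}$ with $j=\min\{\sum_i\xi_i,\ r-1\}$.

Take a procedure with $EL\le(1-\sigma)n$ and error probability $\delta$. List the $\xi_i$ in the order of evaluation, followed by those not evaluated. This sequence is again i.i.d. Let $S_m$ be its partial sums.

If $S_L\le r-2$, the decision is $\omega_{S_L+1}$ exactly when all the remaining $\xi_i$ vanish. This has conditional probability $(1-p)^{n-L}\ge1/2$. Any announcement then errs with conditional probability at least $1-(1-p)^{n-L}\ge\frac34(n-L)p$. Hence
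$$E\big[(n-L)\,\mathbb I_{\{S_L\le r-2\}}\big]\le\frac{4\delta}{3p}.$$
On the other hand,
$$E\big[(n-L)\,\mathbb I_{\{S_L\ge r-1\}}\big]\le\sum_{m<n}P(S_m\ge r-1)\le\binom nrp^{r-1}\le\frac{n\tau^{r-1}}{r!}\le\frac{n\sigma}4.$$
The two expectations add up to at least $n\sigma$. Thus $\delta\ge\frac9{16}\tau\sigma\ge\frac14\sigma^{r/(r-1)}$. △

For comparison, consider the maximum rule with any number of classes, in the model of [7] of identical classifiers with continuous confidences. Stop at the first confidence above the quantile of order $1-\tau/n$, where $\tau\le1/2$. A different decision requires two exceedances, so its probability is at most $\tau^2/2$. The expected number of classifiers spared is
$$\sum_{m<n}\big(1-(1-\tau/n)^m\big)\ge\tfrac38(n-1)\tau.$$
In that model the maximum rule therefore has $\Delta(1-\sigma)=O(\sigma^2)$, whatever $r$ is.

We can now answer the questions of Section 2.

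- For two classes, the exact guarantee is $\delta_n(k)$. The limit (10) is asymptotic to $(1-k)^2/2$ as $k\uparrow1$, which gives the fraction $\sqrt{2\delta}$ stated in the introduction.
- For two classes and an additive rule, a random order with two thresholds per step achieves the sharp bound (3).
- The maximum and the average have the same worst case for two classes. For $r\ge3$ the worst case of the average is of larger order than the $\sigma^2$ just obtained for the maximum, because $r/(r-1)<2$.

## 5 Numerical values

Table 1 evaluates the formulas of Corollary 4.4; no simulation is involved. The last column is the guarantee obtained by guessing with probability $1-k$.

Table 1: Worst-case probability of a different decision, for two classes

| $k$ | $n=2$ | $n=10$ | $n=200$ | $n\to\infty$ | $(1-k)/2$ |
|---|---|---|---|---|---|
| 0.95 | 0.0025 | 0.0014 | 0.0013 | 0.0013 | 0.025 |
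| 0.90 | 0.0100 | 0.0057 | 0.0052 | 0.0052 | 0.050 |
| 0.75 | 0.0625 | 0.0377 | 0.0344 | 0.0342 | 0.125 |
| 0.50 | 0.2071 | 0.1652 | 0.1540 | 0.1534 | 0.250 |

The table and the limit (10) show the following:

- The dependence on $n$ is already weak at $n=10$.
- As $n\to\infty$, tolerances of 0.1%, 1% and 5% guarantee savings of about 4.4%, 13.8% and 29.9%, against 0.2%, 2% and 10% for guessing.
- These are worst cases, and a particular ensemble may allow a much larger saving.

## 6 Conclusion

For independent classifiers with known output distributions, combined by an additive rule or a limit of such rules, we obtained:

- for two classes, the exact worst-case trade-off between the expected number of classifiers evaluated and the probability of a different decision, with the maximum rule as an extremal case;
- the sharp inequality (3), which holds for unequal classifiers and unequal costs;
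- for $r$ classes, the exact exponent $r/(r-1)$ of the trade-off.

For $r\ge3$ the constants in Theorem 4.6 do not match, and the exact curve remains open.
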